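# What Bitcoin Confirmation Times Reveal about the Load: A Sharp Threshold for the Inverse Gaussian Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gündlach, Stoepker, Kapodistria and Resing select Bitcoin fees by fitting an inverse Gaussian law to past confirmation times, which yields an estimate of the load. We determine how far this estimate can be improved. We work in their batch-service queue and their diffusion regime: a block holds about $n$ transactions, the backlog is of order $\sqrt n$ blocks and the spare capacity is of order $n^{-1/2}$. Transaction weights are bounded and have a known law, which has a density or is constant. The data are $M\to\infty$ independent confirmation times at a common unknown backlog and load.

We find a sharp threshold at $M=(\log n)/(2I)$, where $I$ is an explicit entropy. Below it, the inverse Gaussian estimator, with error of order $(nM)^{-1/2}$, is asymptotically minimax, including the constant. Above it, and for $M\le n^{1/5}$, the optimal error is of order $n^{-1}M^{-1/2}$, and we identify its constant as well. This order cannot be improved even by observing the whole mempool. The gain comes from a sawtooth in the confirmation time density that survives the diffusion limit, so that the convergence to the inverse Gaussian law fails in total variation.

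## 1 Introduction

A Bitcoin user who needs a payment to go through before a deadline has to judge how congested the system is. The relevant quantity is the *load* $c$: the fraction of block space demanded by transactions that pay a higher fee. It can be measured by following the mempool transaction by transaction. It is much cheaper to record only how long earlier payments had to wait.

Gündlach et al. (2024), henceforth GSKR, give a model-based way of using such *confirmation times*. They describe the mempool by a batch-service queue (BSQ), with a Cramér–Lundberg (CL) model as its fluid limit and a Brownian motion as its diffusion limit. In the diffusion limit the confirmation time has an inverse Gaussian (IG) law, and they estimate $c$ by the IG maximum likelihood estimator (GSKR, Section 7.3).

We ask whether another estimator can extract more from the same data. With $n$ the block capacity and $M$ the number of confirmation times, our contributions fall into three parts.

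**The limit of the diffusion approximation.** In the diffusion regime, the density of the confirmation time is the IG density multiplied by a rapidly oscillating factor whose amplitude does not vanish. Both the IG law and the CL law therefore stay at a positive total variation distance from the BSQ. We compute these distances.

**The information in a confirmation time.** The frequency of the oscillation encodes the load. At a known backlog, the Fisher information about $c$ in one confirmation time is of order $n^2$, the same order as in the complete mempool record. The IG approximation has information of order $n$ only.

**A threshold for estimation.** This extra information is useless until the sample is large enough to locate the frequency. For $M\to\infty$ below $(\log n)/(2I)$, no estimator asymptotically beats that of GSKR in the minimax sense. Above this threshold, and up to $M=n^{1/5}$, its error can be reduced by a factor of order $\sqrt n$ and by no more.

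*Organisation of this section.* Section 1.1 places the results in the literature on confirmation times. Section 1.2 describes their scope, and Section 1.3 credits ideas from other fields. Section 1.4 outlines the paper.

### 1.1 Relation to the established literature

The IG approximation of confirmation times goes back to Koops (2018) and was refined by Gündlach et al. (2021). GSKR derive it from the BSQ, in the sense of convergence in distribution. For compound renewal processes with bounded densities, Malinovskii (2017) bounds the error of an IG approximation to the distribution function of the passage time. Neither weak convergence nor a bound of this type controls the information in a sample. More recent work on fees includes the priority bulk-service queue of Seo and Kim (2026) and the empirical model of Aronoff et al. (2026), which is fitted to transaction-level data.

The sawtooth of the CL density is known. It is visible in GSKR (Proposition 2.2 and Section 6). Burenev et al. (2026), building on Pyke (1959), give an exact formula in which it appears as a factor. Our Lemma 4.1 is a quantitative heavy-traffic form of this fact. It is also in line with the classical asymptotic independence of passage time and undershoot (Siegmund, 1979).

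In the BSQ, random arrivals blur the teeth, and unused block space shifts them. Both effects turn out to be of order one in precisely the regime that GSKR consider. To our knowledge, neither the resulting local limit theorem nor its statistical consequences have appeared before.

### 1.2 Practical meaning and scope

A Bitcoin block holds a few thousand transactions. For $n=3000$ we have $\sqrt n\approx55$, and the threshold formula gives more than 20 observations (Remark 3.5). These figures only indicate scale: our results are asymptotic and give no guarantee at this value of $n$.

We assume independent confirmation times with the same backlog and exactly the same load. This is the setting in which the IG estimator is derived. It idealises the non-overlapping extraction in Section 7.2 of GSKR. We do not treat drifting loads, or the overlapping samples used in their prediction experiment.

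### 1.3 Beyond Bitcoin confirmation times

Once the local limit theorem is available, the problem resembles estimating a period from noisy event times; see Kendall (1974), Clarkson (2008) and Quinn et al. (2013). Threshold effects in frequency estimation go back at least to Rife and Boorstyn (1974), and sharp transitions of this kind are now called all-or-nothing (Reeves et al., 2019). Our lower bound adapts the soft-covering argument of Wyner (1975) and Han and Verdú (1993), with frequencies in the role of random codewords. Wang (2002) showed, for GARCH models, that a model need not be statistically equivalent to its diffusion limit.

### 1.4 Paper overview

Section 2 introduces the model, and Section 3 states the results. Section 4 proves the local limit theorem. Section 5 proves the results on information and estimation, and Section 6 concludes. Two elementary estimates are deferred to the appendices.

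## 2 The batch-service queue (BSQ) in the diffusion regime

We fix a fee and count only transactions that pay more. They arrive according to a Poisson process of rate $cn$. Their weights are i.i.d. copies of $X\in(0,b]$, with $\mathbb E X=1$ and $\sigma^2=\mathbb EX^2$. Blocks arrive according to an independent Poisson process $Z$ of rate 1. A block confirms waiting transactions in order of arrival, for as long as their total weight does not exceed $n\in\mathbb N$. The confirmation time $T$ is the first time the queue is empty, and we write $S=T/n$.

We assume one of the following.

- $X$ has a density. We then put $\bar u=\sigma^2/2$.
- $X\equiv1$. We then put $\bar u=0$.

In both cases $\bar u$ is the limiting mean unused space in a block. The law of $X$ is known to the statistician.

The backlog $y$, measured in blocks, and the load $c$ are
$$y=a\sqrt n,\qquad c=1-\beta/\sqrt n,\qquad \theta=(a,\beta)\in(0,\infty)^2. \tag{2.1}$$
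Initially the queue holds a deterministic list of weights in $(0,b]$. This list depends only on $n$ and $y$, and its total is within $b$ of $ny$.

This is the regime of Theorem 3.2 of GSKR. That statement ties $n$ to the inverse of the spare capacity, whereas the drift computation in its proof requires the inverse square. We follow the proof, and we do not rely on that theorem.

Write $\langle x\rangle=x-\lfloor x\rfloor$ and let $\xi$ be standard normal. Define
$$g_\theta(s)=\frac{a}{\sqrt{2\pi s^3}}\,e^{-(a-\beta s)^2/(2s)},\qquad \omega=\frac{c}{1-\bar u/n},\qquad \Omega=n\omega,$$
$$h(s,v)=2\,\mathbb E\langle v+\sigma\sqrt s\,\xi\rangle=1-\sum_{k\ge1}\frac{2}{\pi k}\,e^{-2\pi^2k^2\sigma^2s}\sin(2\pi kv). \tag{2.2}$$
Here $g_\theta$ is the IG density, with mean $a/\beta$. Both $g_\theta$ and its derivatives in $s$ and $\theta$ are $O(e^{-\epsilon(s+1/s)})$ for some $\epsilon>0$, locally uniformly in $\theta$.

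The function $h$ is a smoothed sawtooth. It is smooth for $s>0$ and 1-periodic in $v$, with $0<h<2$ and $\int_0^1h\,dv=1$. Differentiating the Gaussian kernel gives $|\partial_vh|\le Cs^{-1/2}$ and $|\partial_sh|\le C/s$.

Throughout, $\tilde O(\cdot)$ hides powers of $\log n$. All estimates are uniform over $\theta$ in compact sets and over initial lists. We write $\|\cdot\|_1$ both for the $L^1$ norm and for the corresponding norm of signed measures, so that $d_{TV}=\frac12\|\cdot\|_1$.

**Lemma 2.1** (Averaging). *Let $J\subset(0,\infty)$ be an interval.*

*(a) Let $F(s,v)$ be 1-periodic in $v$ and integrable over $J\times[0,1]$. Suppose that $|F|\le\kappa$, and that $|F(s',v)-F(s,v)|\le\int_s^{s'}\rho$ for $s<s'$, where $\int_J\rho\le\kappa$. Then for all $\phi$ and all $D\neq0$,*
$$\Big|\int_JF(s,\phi+Ds)\,ds-\int_J\int_0^1F(s,v)\,dv\,ds\Big|\le\frac{4\kappa}{|D|}.$$

*(b) If $D\ne D'$ are both $n+\tilde O(\sqrt n)$, then uniformly in $\phi,\phi'$,*
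$$\int_Jg_\theta(s)\,h(s,\phi+Ds)\,h(s,\phi'+D's)\,ds=\int_Jg_\theta+O\big(|D-D'|^{-1}\big)+\tilde O(n^{-1/2}).$$

*Proof.* See Appendix A. ∎

## 3 Limiting results and lower bounds

We first describe the density $f_{n,\theta}$ of $S$. It exists because $T$ is a jump time of $Z$.

**Theorem 3.1** (Local limit for the confirmation time). *In the model of Section 2,*
$$\int_0^\infty\big|f_{n,\theta}(s)-g_\theta(s)\,h(s,y+\Omega s)\big|\,ds=\tilde O(n^{-1/4}).$$

Intuitively, blocks remove whole units, so the position of the queue within a block at time $ns$ is determined by the input alone. This position equals $y+\Omega s$ modulo 1, up to noise of variance $\sigma^2s$. The likelihood of confirmation is proportional to it.

**Corollary 3.2** (No convergence in total variation). *Fix $\theta$, and let $T^{CL}$ be the ruin time of the CL process $y+ct-Z(t)$. Then*
$$d_{TV}(S,g_\theta)\to\frac12\int_0^\infty\!\!\int_0^1g_\theta(s)\,|h(s,v)-1|\,dv\,ds>0,$$
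$$d_{TV}(T,T^{CL})\to\frac12\int_0^\infty\!\!\int_0^1g_\theta(s)\,|h(s,v+\bar us)-2\langle v\rangle|\,dv\,ds>0.$$

The undershoot correction of GSKR (Remark 3.3) changes $a$ by $O(n^{-1/2})$, so it leaves the first limit unchanged.

Next we introduce the constants that govern estimation. Let $J_0=(0,\infty)$, and let $J_\delta=[\delta,1/\delta]$ for $0<\delta<1$. Put $j(s)=\int_0^1(\partial_vh)^2/h\,dv$ and
$$I_\delta=\int_{J_\delta}g_\theta(s)\int_0^1h\log h\,dv\,ds,\qquad \Sigma_\delta=\int_{J_\delta}g_\theta(s)\,j(s)\begin{pmatrix}1&s\\ s&s^2\end{pmatrix}ds. \tag{3.1}$$
We write $I=I(\theta)$ for $I_0$.

We have $\partial_vh=\mathbb E[2\langle v+\sigma\sqrt s\,\xi\rangle\,\xi]/(\sigma\sqrt s)$, so Cauchy–Schwarz gives $0<j(s)\le1/(\sigma^2s)$. Hence each $\Sigma_\delta$ is finite and positive definite. Moreover, $I$ is positive and continuous in $\theta$, and $I_\delta\uparrow I$ and $\Sigma_\delta\to\Sigma_0$ as $\delta\downarrow0$.

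By the *mempool record* we mean all arrival times, weights and block times in $[0,T]$.

**Theorem 3.3** (Information about the load). *Fix $\theta$, and treat $y$ and the initial list as known.*

*(a) The Fisher information about $c$ equals*

- *$n\,a/\beta$ in the IG approximation;*
- *$n^2\big((\Sigma_0)_{22}+o(1)\big)$ in the confirmation time of the BSQ;*
- *$n^2\big(a/\beta+o(1)\big)$ in the mempool record.*

*(b) There is a $\kappa>0$ such that the following holds for all large $n$ and all $M\ge1$. Every estimator based on $M$ independent mempool records has error at least $\kappa/(n\sqrt M)$ with probability at least $1/4$, at one of the two loads $c$ and $c+2\kappa/(n\sqrt M)$.*

Now let $\theta$ be unknown, and let $T_1,\dots,T_M$ be independent confirmation times, with $S_i=T_i/n$. With bars denoting sample means, the estimator of GSKR is
$$\hat c_{IG}=1-\big(\overline{1/T}-1/\overline T\big)^{-1/2}\big/\,\overline T .$$
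We compare it with an estimator that uses only the oscillation. For $0<\delta<1$, let $\ell(s,v)=\mathbb 1\{s\in J_\delta\}\log h(s,v)$. Let $(\hat\phi,\hat D)$ maximise
$$\mathcal L(\phi,D)=\frac1M\sum_{i=1}^M\ell(S_i,\phi+DS_i)\qquad\text{over }\phi\in\mathbb R/\mathbb Z,\quad|D-n|\le\sqrt n\log n, \tag{3.2}$$
and put $\hat c_\delta=(1-\bar u/n)\hat D/n$.

Fix $\theta_0=(a_0,\beta_0)$. We say that an estimator *attains variance $V$ at rate $r_n$* if $r_n(\hat c-c)\xrightarrow{d}\mathcal N(0,V)$ along every parameter sequence $\theta_n\to\theta_0$. We say that $V$ is a *lower bound at rate $r_n$* if
$$\liminf_{n\to\infty}\ \sup_{\theta\in\mathcal U}\ \mathbb P_\theta\big(r_n|\hat c-c|>x\big)\ge\mathbb P\big(\sqrt V|\xi|>x\big) \tag{3.3}$$
for every sequence of estimators based on $T_1,\dots,T_M$, every neighbourhood $\mathcal U$ of $\theta_0$ and every $x>0$.

**Theorem 3.4** (Sharp threshold for estimating the load). *Let $M=M_n\to\infty$ with $M\le n^{1/5}$. Evaluate $I$ and $\Sigma_\delta$ at $\theta_0$, and put*
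$$V_{IG}=\beta_0/a_0+\beta_0^2/2,\qquad V_\delta=(\Sigma_\delta^{-1})_{22}.$$

*(a) The estimator $\hat c_{IG}$ attains variance $V_{IG}$ at rate $\sqrt{nM}$.*

*(b) If $\limsup 2IM/\log n<1$, then $V_{IG}$ is a lower bound at rate $\sqrt{nM}$.*

*(c) If $\liminf 2IM/\log n>1$, then for all small $\delta>0$ the estimator $\hat c_\delta$ attains variance $V_\delta$ at rate $n\sqrt M$. Moreover, $V_0=\lim_{\delta\downarrow0}V_\delta$ is a lower bound at this rate.*

Intuitively, the IG estimator confines $\Omega$ to a range of length about $\sqrt n$, and frequencies at distance of order one can be told apart. Choosing among $\sqrt n$ candidates takes $\frac12\log n$ nats, and each observation supplies $I$ nats.

**Remark 3.5** (Size of the threshold). Jensen's inequality gives $I\le\int_0^12v\log(2v)\,dv=\log2-\frac12$. The threshold therefore exceeds $2.58\log n$.

For closed-form bounds, note that $h(s,-v)=2-h(s,v)$. Hence $\int h\log h\,dv$ is the average of $\frac12[(1+w)\log(1+w)+(1-w)\log(1-w)]$ with $w=h-1$. This expression lies between $w^2/2$ and $w^2\log2$. Parseval's identity and the IG Laplace transform then give
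$$\tfrac12Q\le I\le Q\log2,\qquad Q=\sum_{k\ge1}\frac{2}{\pi^2k^2}\exp\Big(a\beta-a\sqrt{\beta^2+8\pi^2k^2\sigma^2}\Big).$$

## 4 Local limit for the BSQ

### 4.1 Proof overview

We show that $T$ is close in total variation to a CL ruin time read on a slightly perturbed clock. This requires two lemmas. Write
$$g^{(n)}(t)=\frac1n\,g_\theta(t/n),\qquad \tau_{x,w}=\inf\{t:Z(t)\ge x+wt\},$$
and let $H$ be the smallest multiple of $\sqrt n$ that is at least $n\log^2n$. The mass of $g^{(n)}$ outside $[n/\log^2n,\,H/2]$ decays faster than any power of $n$.

**Lemma 4.1** (Local limit for the CL model). *Uniformly for $x=y+O(1)$ and $w=c+O(1/n)$, the density of $\tau_{x,w}$ is within $\tilde O(n^{-1/2})$ in $L^1$ of $2\langle x+wt\rangle\,g^{(n)}(t)$.*

*Proof.* See Section 4.2. ∎

For the second lemma, pack all transactions, including the initial ones, in order into bins of capacity $n$. A bin is closed when the next transaction does not fit. Let $U_k\in[0,b)$ be the unused space in bin $k$, and let $K(t)$ be the number of bins closed by time $t$. Let $W(t)$ be the total weight that has entered by time $t$, including the initial list. Define
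$$\Lambda(t)=\frac1n\Big(W(t)+\sum_{k\le K(t)}U_k\Big),\qquad \Delta(t)=\frac{W(t)-W(0)}n-ct .$$
Both processes are independent of $Z$.

**Lemma 4.2** (The effective input). *We have $T=\inf\{t:Z(t)\ge\Lambda(t)\}$ and $\Lambda\le W/(n-b)$. Moreover, there is an event $\mathcal E$ of probability $1-O(1/n)$, determined by the transactions, on which the following hold throughout $[0,H]$:*

1. *$|\Delta(t)|\le\log^2n$;*
2. *$\Delta$ oscillates by at most $n^{-1/4}\log n$ on each interval $[k\sqrt n,(k+1)\sqrt n]$;*
3. *$\Lambda(t)=y+\omega t+\Delta(t)+\tilde O(n^{-1/2})$.*

*Proof.* See Section 4.3. ∎

*Proof of Theorem 3.1.* Let $\bar\Delta$ be the linear interpolation of $\Delta$ between multiples of $\sqrt n$, and set
$$\psi(t)=t+\bar\Delta(t\wedge H)/\omega .$$
Condition on the transactions and suppose that $\mathcal E$ holds. There is a deterministic $\eta=\tilde O(n^{-1/4})$ such that, on $[0,H]$,
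$$|\psi'-1|=\tilde O(n^{-3/4}),\qquad|\psi(t)-t|=\tilde O(1),\qquad|\Lambda(t)-y-\omega\psi(t)|\le\eta. \tag{4.1}$$

**Changing the clock.** The process $Z\circ\psi$ is Poisson with rate $\psi'$. Its relative entropy with respect to $Z$ is
$$\int_0^H(\psi'\log\psi'-\psi'+1)\,dt\le\int_0^H(\psi'-1)^2\,dt=\tilde O(n^{-1/2}).$$
By Pinsker's inequality, $T$ is within $\tilde O(n^{-1/4})$ in total variation of $T'=\inf\{t:Z(\psi(t))\ge\Lambda(t)\}$.

**Straightening the boundary.** Abbreviate $\tau_x=\tau_{x,\omega}$. If $\tau_{y-\eta}=\tau_{y+\eta}\le\psi(H)$, then (4.1) gives $\psi(T')=\tau_y$.

At time $\tau=\tau_{y-\eta}$ we have $Z(\tau)=\lfloor y-\eta+\omega\tau\rfloor+1$ almost surely. Hence $\tau_{y+\eta}=\tau$ unless $\langle y-\eta+\omega\tau\rangle>1-2\eta$. By Lemmas 4.1 and 2.1(a), this exception has probability $O(\eta)+\tilde O(n^{-1/2})$. Lemma 4.1 also gives $\mathbb P(\tau>\psi(H))=\tilde O(n^{-1/2})$. Thus $T'=\psi^{-1}(\tau_y)$ with probability $1-\tilde O(n^{-1/4})$.

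By Lemma 4.1, the density of $\psi^{-1}(\tau_y)$ is within $\tilde O(n^{-1/2})$ in $L^1$ of
$$2\langle y+\omega\psi(t)\rangle\,g^{(n)}(\psi(t))\,\psi'(t).$$
Since $g^{(n)}=O(1/n)$ and its derivative is $O(n^{-2})$, (4.1) gives $g^{(n)}(\psi(t))\psi'(t)=g^{(n)}(t)+\tilde O(n^{-7/4})$ on $[0,H]$. Averaging over the transactions, we find that the density of $T$ is within $\tilde O(n^{-1/4})$ in $L^1$ of
$$g^{(n)}(t)\cdot2\,\mathbb E\langle y+\omega t+\bar\Delta(t)\rangle. \tag{4.2}$$

**Replacing the noise by a Gaussian.** Let $n/\log^2n\le t\le H$. The variable $\Delta(t)$ is a centred compound Poisson variable with bounded jumps, intensity $cnt$ and variance $c\sigma^2t/n$. By the Berry–Esseen theorem, its Kolmogorov distance from $\sigma\sqrt{t/n}\,\xi$ is $O(n^{-1/2})$.

This Gaussian has density $O(\log n)$, and $|\bar\Delta-\Delta|\le n^{-1/4}\log n$ on $\mathcal E$. Therefore $\bar\Delta(t)$ is at Kolmogorov distance $\tilde O(n^{-1/4})$ from it. Both variables lie in $[-\log^2n,\log^2n]$ with probability $1-O(1/n)$. On that interval the function $\langle y+\omega t+\cdot\rangle$ has variation $O(\log^2n)$. Integration by parts gives
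$$2\,\mathbb E\langle y+\omega t+\bar\Delta(t)\rangle=h(t/n,\,y+\omega t)+\tilde O(n^{-1/4}).$$
The remaining values of $t$ carry negligible mass in (4.2). Substituting $t=ns$ completes the proof. ∎

*Proof of Corollary 3.2.* For the first limit, use Theorem 3.1 and apply Lemma 2.1(a) to $g_\theta|h-1|$.

For the second, note that $\Omega=cn+\bar u+O(n^{-1/2})$, and use Lemma 4.1 with $w=c$. Then apply Lemma 2.1(a) to $g_\theta(s)|h(s,v+\bar us)-2\langle v\rangle|$ with $D=cn$.

Both limits are positive because $h(s,\cdot)$ is non-constant and continuous on the circle. ∎

### 4.2 Proof of Lemma 4.1 – Local limit for the CL model

**An exact formula for slope one.** Let $f$ be the density of $\tau_{x,1}$. Fix $t$ with $u=\langle x+t\rangle>0$. Then $f(t)$ is the probability that $x+s-Z(s)$ stays positive on $[0,t]$ and ends at $u$.

Reverse time. Let $Y^*(s)=u-s+Z(s)$, and let $\zeta$ be its first zero. Then
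$$f(t)=\mathbb P\big(Y^*(t)=x,\ \zeta>t\big).$$
For $v+z\in\mathbb Z$ and $z\ne0$, write $p(v,z)=\mathbb P(Z(v)=v+z)$, with $p=0$ for $v\le0$. Choose $x'\in[x,x+1)$ with $x+x'\in\mathbb Z$.

The process $Y^*$ has no downward jumps, so it cannot reach $-x'$ without passing through zero. The strong Markov property at $\zeta$ gives
$$f(t)=p(t,x-u)-\mathbb E\,p(t-\zeta,x),\qquad 0=p(t,-x'-u)-\mathbb E\,p(t-\zeta,-x'). \tag{4.3}$$
Furthermore, $\zeta$ is at most the hitting time of zero from level 1. That time has the Borel law $e^{-k}k^{k-1}/k!\le k^{-3/2}$, $k\ge1$. Hence $\mathbb P(\zeta>s)\le Cs^{-1/2}$.

**Expansion.** Let $\varphi$ be the standard normal density. For $v>0$ and $q=z/\sqrt v$, put
$$\chi_1(v,z)=v^{-1/2}\varphi(q),\qquad\chi_2(v,z)=(6v)^{-1}(q^3-3q)\varphi(q),$$
and set both equal to zero for $v\le0$. With $\chi=\chi_1+\chi_2$, Appendix B shows that
$$p(v,z)=\chi(v,z)+O(|z|^{-3})\qquad\text{as }|z|\to\infty,\text{ uniformly in }v. \tag{4.4}$$
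By scaling, $|\partial_v^i\partial_z^m\chi_k|\le C|z|^{-k-2i-m}$ for all $v$ and all $z\neq0$.

Put $r(v)=\chi(v,x)-\chi(v,-x')$. Since $\chi_1$ is even in $z$ and $|x-x'|<1$, we have $|r|\le Cx^{-2}$ and $|r'|\le Cx^{-4}$. Therefore
$$\mathbb E|r(t)-r(t-\zeta)|\le Cx^{-4}\,\mathbb E\min(\zeta,x^2)=O(x^{-3}).$$
Subtracting the two identities in (4.3) now gives, uniformly in $t$,
$$\begin{aligned}f(t)&=[\chi(t,x-u)-\chi(t,x)]-[\chi(t,-x'-u)-\chi(t,-x')]+O(x^{-3})\\&=-2u\,\partial_z\chi_1(t,x)+O(x^{-3})\\&=2\langle x+t\rangle\frac{y}{\sqrt{2\pi t^3}}\,e^{-y^2/(2t)}+O(n^{-3/2}).\end{aligned}$$

**General slope.** The variable $w\tau_{x,w}$ is the slope-one passage time of a Poisson process of rate $1/w$. Its density is therefore
$$f(t)\,w^{-\lfloor x+t\rfloor-1}e^{-(1/w-1)t}.$$
Put $\epsilon=1-w$. For $t\le H$, the logarithm of the factor multiplying $f(t)$ is
$$\epsilon x-\epsilon^2t/2+\tilde O(n^{-1/2})=a\beta-\beta^2t/(2n)+\tilde O(n^{-1/2}).$$
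So on $[0,H]$ the density of $w\tau_{x,w}$ equals $2\langle x+t\rangle g^{(n)}(t)+\tilde O(n^{-3/2})$.

We also have $w\,g^{(n)}(wt)=g^{(n)}(t)+O(n^{-3/2})$. The claimed approximation thus holds on $[0,H]$ with $L^1$ error $\tilde O(n^{-1/2})$. By Lemma 2.1(a), the approximating function has mass $1+O(1/n)$ on $[0,H]$. Hence both functions have mass $\tilde O(n^{-1/2})$ beyond $H$. ∎

### 4.3 Proof of Lemma 4.2 – The effective input

By construction, $\Lambda(t)$ equals $K(t)$ plus the filled fraction of the open bin. Thus $K<\Lambda\le K+1$.

Suppose that the queue has not yet been empty when the $k$-th block arrives. If bin $k$ is closed, the block removes exactly that bin and the queue remains non-empty. Otherwise the block empties the queue. The second case occurs exactly when $K<k$, that is, when $\Lambda\le k$. This proves the formula for $T$. Also $n\Lambda\le W+bK\le W+b\Lambda$, so $\Lambda\le W/(n-b)$.

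The process $\Delta$ is a compensated compound Poisson process with jumps at most $b/n$ and variance at most $\sigma^2/n$ per unit time. By the maximal Bernstein inequality and a union bound, properties 1 and 2 fail with probability $O(1/n)$. When property 1 holds, $K(H)\le2H$ for large $n$.

For property 3, pack the whole infinite sequence of weights. Only $O(\sqrt n)$ bins contain initial transactions. Consider a later bin $k$, and condition on the earlier bins and on the weight $x\le b$ of its first transaction. Then $U_k$ is the age, at $n-x$, of a renewal process with increments distributed as $X$.

If $X\equiv1$, this age is zero. Otherwise we use the exponential renewal theorem (Stone, 1965; Asmussen, 2003, Section VII.2). It gives that, for bounded increments with a density, the mean age at $t$ is $\mathbb EX^2/(2\mathbb EX)+O(e^{-\epsilon t})$ for some $\epsilon>0$. In both cases the conditional mean of $U_k$ is $\bar u$ up to an exponentially small error. The maximal Azuma–Hoeffding inequality now gives, with probability $1-O(1/n)$,
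$$\max_{m\le2H}\Big|\sum_{k\le m}(U_k-\bar u)\Big|\le C\sqrt n\log^2n .$$
Finally,
$$(n-\bar u)\Lambda=W+\sum_{k\le K}(U_k-\bar u)+\bar u(K-\Lambda),\qquad \frac{W(t)}n=y+ct+\Delta(t)+O(1/n).$$
Dividing the first identity by $n-\bar u$ gives property 3. ∎

## 5 Information and estimation

### 5.1 Proof of Theorem 3.3 – Information about the load

The information about $\beta$ in $g_\theta$ is its mean $a/\beta$. Since $|d\beta/dc|=\sqrt n$, this gives the first value in (a).

For $|z|\le1$, let $\mathbb P_z$ be the law of the BSQ at load $c_z=c+z/n$. Let $A$ be the number of arrivals in $[0,T]$. The likelihood ratio of the mempool record with respect to $\mathbb P_0$ is $(c_z/c)^Ae^{-zT}$. Its first two logarithmic derivatives in $z$ are
$$\lambda_1=\frac{A-nc_zT}{nc_z},\qquad\lambda_2=-\frac{A}{(nc_z)^2}.$$

**Moments.** By Lemma 4.2, $T>t$ implies $Z(t)<W(t)/(n-b)$. Chernoff's bound with parameter $\beta/\sqrt n$ gives, for large $n$,
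$$\mathbb P_z(T>ns)\le C\exp\big(s[-\beta^2/2+O(n^{-1/2})]\big)\le Ce^{-\beta^2s/3}.$$
Hence $\mathbb E_zT^2\le Cn^2$. Together with Theorem 3.1, this also gives $\mathbb E_0T/n\to a/\beta$.

Optional stopping gives $\mathbb E_z(A-nc_zT)^2=nc_z\mathbb E_zT$. Thus $\mathbb E_0\lambda_1^2\to a/\beta$, which is the third value in (a). It also follows that $\mathbb E_zA^2\le Cn^4$. The compensated arrival process has quadratic variation $A$ at time $T$, so the Burkholder–Davis–Gundy inequality gives $\mathbb E_z(A-nc_zT)^4\le Cn^4$. Therefore
$$\mathbb E_z\lambda_1^4+\mathbb E_z\lambda_2^2\le C. \tag{5.1}$$

**The confirmation time.** Under $\mathbb P_z$, the density of $S$ is
$$f_z(s)=e^{-zns}\sum_k(c_z/c)^kf(s,k),$$
where $f(s,k)$ is the joint density of $(S,A)$ under $\mathbb P_0$. For fixed $s$, the coefficients $f(s,k)$ are at most $n$ times Poisson probabilities, so the series may be differentiated term by term. This gives
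$$\partial_zf_z/f_z=\mathbb E_z[\lambda_1\mid S],\qquad\partial_z^2f_z/f_z=\mathbb E_z[\lambda_1^2+\lambda_2\mid S].$$
By Jensen's inequality and (5.1), $\|\partial_z^2\sqrt{f_z}\|_2\le C$ uniformly in $n$ and $z$. Let $\mathcal I_n$ be the Fisher information about $c$ in $T$. Then $\|\partial_z\sqrt{f_z}\|_2=\sqrt{\mathcal I_n}/(2n)$ at $z=0$, and Taylor's formula gives
$$\Big|\frac{\|\sqrt{f_z}-\sqrt{f_0}\|_2}{|z|}-\frac{\sqrt{\mathcal I_n}}{2n}\Big|\le C|z|. \tag{5.2}$$

Passing from $c$ to $c_z$ changes $\Omega$ by $z+O(1/n)$ and $\theta$ by $O(n^{-1/2})$. Use Theorem 3.1 and the inequality $\|\sqrt f-\sqrt q\|_2^2\le\|f-q\|_1$. Then apply Lemma 2.1(a) on $J_\delta$ and let $\delta\downarrow0$. For fixed $z$ this gives
$$\|\sqrt{f_z}-\sqrt{f_0}\|_2^2\to\int_0^\infty g_\theta(s)\int_0^1\Big(\sqrt{h(s,v+zs)}-\sqrt{h(s,v)}\Big)^2dv\,ds.$$
The inner integral is at most $z^2s^2j(s)/4$, and is asymptotic to this bound as $z\to0$. By dominated convergence, the right-hand side is $z^2((\Sigma_0)_{22}+o(1))/4$. Letting first $n\to\infty$ and then $z\to0$ in (5.2) proves the second value in (a).

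**Part (b).** For $0<z\le1$, the relative entropy of $M$ records under $\mathbb P_0$ with respect to $\mathbb P_z$ is
$$M\,\mathbb E_0T\,\big(z-nc\log(1+z/(nc))\big)\le CMz^2.$$
Take $z=2\kappa/\sqrt M$ with $\kappa$ small. Pinsker's inequality then bounds the total variation distance by $1/2$. The events $|\hat c-c|<z/(2n)$ and $|\hat c-c_z|<z/(2n)$ are disjoint. Hence the two error probabilities sum to at least $1/2$. ∎

### 5.2 Proof overview for Theorem 3.4

We use the Hájek–Le Cam theorem in the following form (van der Vaart, 1998, Theorem 8.11). Consider a model that is differentiable in quadratic mean at $\vartheta\in\mathbb R^2$, with non-singular information matrix $\Sigma$. Then, for any estimators $\hat\vartheta_2$ based on $M\to\infty$ observations and any $x>0$,
$$\sup_{\mathcal Z\text{ finite}}\liminf\ \max_{z\in\mathcal Z}\ \mathbb P_{\vartheta+z/\sqrt M}\big(|\sqrt M(\hat\vartheta_2-\vartheta_2)-z_2|>x\big)\ge\mathbb P\big(\sqrt{(\Sigma^{-1})_{22}}\,|\xi|>x\big). \tag{5.3}$$

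We also use the following bound. If $f$ is a probability density and $\|f-q\|_1\le\epsilon$, then
$$\|f^{\otimes M}-q^{\otimes M}\|_1\le M\epsilon(1+\epsilon)^{M-1}. \tag{5.4}$$
For $M\le n^{1/5}$, the error in Theorem 3.1 is therefore negligible for the whole sample.

Three lemmas do the remaining work. The first says that, below the threshold, a tiny uncertainty about the load erases the oscillation from the joint law of the sample.

**Lemma 5.1** (The oscillation is invisible below the threshold). *Under the assumptions of Theorem 3.4(b), there are a neighbourhood $\mathcal U_0$ of $\theta_0$ and an $\eta>0$ such that, uniformly in $\theta=(a,\beta)\in\mathcal U_0$,*
$$\Big\|\,n^{\eta}\int_0^{n^{-\eta}}f_{n,(a,\beta+r)}^{\otimes M}\,dr-g_\theta^{\otimes M}\Big\|_1\to0 .$$

**Lemma 5.2** (The frequency is found above the threshold). *Under the assumptions of Theorem 3.4(c), for all small $\delta>0$ and along every sequence $\theta_n\to\theta_0$,*
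$$\sqrt M(\hat D-\Omega)\xrightarrow{d}\mathcal N(0,V_\delta).$$

**Lemma 5.3** (Lower bound at the fast rate). *If $M\to\infty$ and $M\le n^{1/5}$, then $V_0$ is a lower bound at rate $n\sqrt M$.*

These lemmas are proved in Sections 5.3–5.5.

*Proof of Theorem 3.4.* The IG family is a regular exponential family. In the parameters $(a,\beta)$ its information matrix is
$$\begin{pmatrix}2/a^2+\beta/a&-1\\-1&a/\beta\end{pmatrix}.$$
At $\theta_0$, the $(2,2)$ entry of the inverse is $V_{IG}$. For an estimator $\hat c$, put $\hat\beta=\sqrt n(1-\hat c)$. Then $\sqrt{nM}\,|\hat c-c|=\sqrt M\,|\hat\beta-\beta|$.

(a) For $\hat c_{IG}$, the statistic $\hat\beta$ is the IG maximum likelihood estimator computed from the $S_i$. It is a smooth function of $(\overline S,\overline{1/S})$. By Theorem 3.1 and (5.4), we may assume that the $S_i$ have density proportional to $g_\theta(s)h(s,y+\Omega s)$. By Lemma 2.1(a), the moments of this density of orders $-3,\dots,3$ differ from those of $g_\theta$ by $O(1/n)$. Lyapunov's central limit theorem and the delta method then give the same limit as in the IG model, namely $\mathcal N(0,V_{IG})$.

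(b) Fix $\mathcal U$ and $x'>x$. Note that $\sqrt M\,n^{-\eta}\to0$. By Lemma 5.1, uniformly for $\theta$ in a small enough neighbourhood of $\theta_0$,
$$g_\theta^{\otimes M}\big(\sqrt M|\hat\beta-\beta|>x'\big)\le\sup_{\theta'\in\mathcal U}\mathbb P_{\theta'}\big(\sqrt M|\hat\beta-\beta'|>x\big)+o(1).$$
Apply (5.3) to the IG family and let $x'\downarrow x$. This gives (3.3) with $V=V_{IG}$.

(c) We have $n(\hat c_\delta-c)=(1-\bar u/n)(\hat D-\Omega)$, and $\Sigma_\delta\to\Sigma_0$. The claim follows from Lemmas 5.2 and 5.3. ∎

### 5.3 Proof of Lemma 5.1 – The oscillation is invisible below the threshold

Since $I$ is continuous, we can choose a compact neighbourhood $\mathcal U_0$ and an $\eta>0$ such that, for large $n$,
$$M\,I(\theta)\le(\tfrac12-3\eta)\log n\qquad\text{for all }\theta\in\mathcal U_0.$$
In particular, $M=O(\log n)$. Let $\Omega_r$ be the value of $\Omega$ at $(a,\beta+r)$, and put
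$$L_r=\prod_{i=1}^Mh(S_i,y+\Omega_rS_i).$$
In this proof, $\mathbb E$ refers to i.i.d. $S_i$ with density $g_\theta$, and $\operatorname{Av}$ denotes the average over $r\in[0,n^{-\eta}]$.

For such $r$ we have $\|g_{(a,\beta+r)}-g_\theta\|_1=O(n^{-\eta})$. By Theorem 3.1 and (5.4), it therefore suffices to show that
$$\mathbb E\,|\operatorname{Av}L_r-1|\to0.$$
Lemma 2.1(a) gives $\mathbb EL_r=(1+O(1/n))^M=1+o(1)$.

**Truncation.** Let $B=n^{1/2-2\eta}$ and $L_r'=L_r\mathbb 1\{L_r\le B\}$. For $0<\gamma\le1$ and $0\le x\le2$,
$$x^{1+\gamma}\le x+\gamma x\log x+\gamma^2.$$
Indeed, $e^w\le1+w+w^2$ for $w\le1$, and $x\log^2x\le1$ on $[0,2]$. Applying Lemma 2.1(a) to $g_\theta h^{1+\gamma}$, we obtain
$$\begin{aligned}\mathbb E(L_r-L_r')&\le B^{-\gamma}\,\mathbb EL_r^{1+\gamma}\le B^{-\gamma}\big(1+\gamma I(\theta)+\gamma^2+O(1/n)\big)^M\\&\le\exp\big(-\gamma\eta\log n+\gamma^2M+o(1)\big).\end{aligned}$$
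For a small fixed $\gamma$, this tends to zero. Hence $\mathbb E|\operatorname{Av}L_r-\operatorname{Av}L_r'|\to0$ and $\mathbb E\operatorname{Av}L_r'\to1$.

**Second moment.** If $|\Omega_r-\Omega_{r'}|\ge M^2$, then Lemma 2.1(b) gives
$$\mathbb E[L_r'L_{r'}']\le\mathbb E[L_rL_{r'}]=\big(1+O(M^{-2})\big)^M=1+o(1).$$
For the other pairs we use $\mathbb E[L_r'L_{r'}']\le B\,\mathbb EL_r\le2B$.

The map $r\mapsto\Omega_r$ is affine, with slope at least $\sqrt n$ in absolute value. These other pairs therefore make up a fraction at most $2M^2n^{\eta-1/2}$ of all pairs. It follows that
$$\mathbb E(\operatorname{Av}L_r')^2\le1+o(1)+4M^2n^{-\eta}=1+o(1).$$
So $\operatorname{Av}L_r'\to1$ in $L^2$, and $\operatorname{Av}L_r\to1$ in $L^1$. All bounds are uniform over $\mathcal U_0$. ∎

### 5.4 Proof of Lemma 5.2 – The frequency is found above the threshold

Choose $\alpha$ such that $\alpha I>1/2$ and $M\ge\alpha\log n$ for large $n$. Let $\delta$ be so small that $\alpha I_\delta>1/2$. Then choose $\gamma>0$ with $\alpha(I_\delta-3\gamma)>1/2$.

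Let $y$ and $\Omega$ correspond to $\theta_n$. On $J_\delta\times\mathbb R$ the function $h$ is bounded away from zero, so $\log h$ and all its derivatives are bounded there. For every smooth $F$ that is 1-periodic in $v$, Theorem 3.1 and Lemma 2.1(a) give
$$\mathbb E\big[\mathbb 1\{S\in J_\delta\}F(S,y+\Omega S)\big]=\int_{J_\delta}\int_0^1g_{\theta_n}hF\,dv\,ds+\tilde O(n^{-1/4}). \tag{5.5}$$
In particular, $\mathcal L(y,\Omega)\to I_\delta$ in probability.

**Distant frequencies.** Call a pair $(\phi,D)$ in the range of (3.2) *distant* if $|D-\Omega|\ge R$. Apply Theorem 3.1, with Lemma 2.1(b) on $J_\delta$ and Lemma 2.1(a) on its complement. For a large constant $R$ and large $n$, uniformly over distant pairs,
$$\mathbb E\,e^{\ell(S,\phi+DS)}=1+O(1/R)+o(1)\le e^\gamma .$$
By Markov's inequality,
$$\mathbb P\big(\mathcal L(\phi,D)\ge I_\delta-2\gamma\big)\le e^{-M(I_\delta-3\gamma)}\le n^{-\alpha(I_\delta-3\gamma)}.$$
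The function $\mathcal L$ is Lipschitz, with a constant that depends only on $\delta$ and $\sigma$. So there is a deterministic set of $\tilde O(\sqrt n)$ distant pairs that captures its supremum over all distant pairs to within $\gamma$. By a union bound, this supremum is at most $I_\delta-\gamma$ with probability tending to one. Hence $\mathbb P(|\hat D-\Omega|<R)\to1$.

**Nearby frequencies.** For $z$ in the compact set $(\mathbb R/\mathbb Z)\times[-R,R]$, put $m_n(z)=\mathcal L(y+z_1,\Omega+z_2)$. The summands and their derivatives in $z$ are uniformly bounded. By (5.5), Chebyshev's inequality and equicontinuity, $m_n$ and its first two derivatives converge uniformly in probability to those of
$$m(z)=\int_{J_\delta}g_{\theta_0}(s)\int_0^1h(s,v)\log h(s,v+z_1+z_2s)\,dv\,ds .$$
Gibbs' inequality gives $m(z)\le m(0)$. The first Fourier coefficient in (2.2) is non-zero, so equality forces $z_1+z_2s\in\mathbb Z$ for all $s\in J_\delta$. This means $z=0$. The maximiser $\hat z$ of $m_n$ therefore tends to zero in probability.

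The Hessian of $m$ at zero is $-\Sigma_\delta$. The gradient $\nabla m_n(0)$ is an average of $M$ bounded i.i.d. vectors. By (5.5) and $\int_0^1\partial_vh\,dv=0$, their mean is $\tilde O(n^{-1/4})=o(M^{-1/2})$, and their covariance tends to $\Sigma_\delta$. Thus $\sqrt M\,\nabla m_n(0)\xrightarrow{d}\mathcal N(0,\Sigma_\delta)$.

Expanding the equation $\nabla m_n(\hat z)=0$ gives $\sqrt M\hat z\xrightarrow{d}\mathcal N(0,\Sigma_\delta^{-1})$. The second coordinate of $\hat z$ is $\hat D-\Omega$. ∎

### 5.5 Proof of Lemma 5.3 – Lower bound at the fast rate

We simulate confirmation times from a regular model that does not depend on $n$. For $z\in\mathbb R^2$, consider the density
$$\pi_z(s,v)=g_{\theta_0}(s)\,h(s,v+z_1+z_2s)\qquad\text{on }(0,\infty)\times[0,1).$$
It is positive and smooth in $z$, and its information matrix equals $\Sigma_0$ for every $z$. The model is therefore differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6).

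Let $y$ and $\Omega$ correspond to $\theta_0$. For fixed $z$, let $\theta_{n,z}$ be the parameter with backlog $y+z_1/\sqrt M$ and frequency $\Omega+z_2/\sqrt M$. Then $\theta_{n,z}=\theta_0+O(n^{-1/2})$. By Theorem 3.1, $f_{n,\theta_{n,z}}$ is within $\tilde O(n^{-1/4})$ in $L^1$ of
$$s\mapsto\pi_{z/\sqrt M}(s,y+\Omega s). \tag{5.6}$$

Cut the real line into cells of length $1/\Omega$ on which $\lfloor y+\Omega s\rfloor$ is constant. Extend $\pi_z$ by zero to $s\le0$, and define
$$\Psi(s,v)=\big(\lfloor y+\Omega s\rfloor+v-y\big)/\Omega .$$
The image of $\pi_{z/\sqrt M}$ under $\Psi$ has a density. Its value at $s$ is the average of $\pi_{z/\sqrt M}(\cdot,\,y+\Omega s)$ over the cell containing $s$. This density differs from (5.6) in $L^1$ by at most
$$\Omega^{-1}\int\sup_v|\partial_s\pi_{z/\sqrt M}|\,ds=O(1/n).$$

By (5.4), the $\Psi$-images of $M$ draws from $\pi_{z/\sqrt M}$ are thus within $o(1)$ in total variation of $(S_1,\dots,S_M)$ under $\theta_{n,z}$. The map $\Psi$ does not depend on $z$. Any estimator $\hat c$ therefore yields an estimator $n\hat c/(1-\bar u/n)-\Omega$ of the second parameter of the model $(\pi_z)$. Its error is $(1+o(1))\,n(\hat c-c)$.

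Since $\theta_{n,z}\in\mathcal U$ for large $n$, (5.3) gives (3.3) with $V=V_0$. ∎

## 6 Conclusion

We studied how much independent confirmation times reveal about a constant load in the diffusion regime of the BSQ.

Firstly, the confirmation time density keeps a smoothed sawtooth in this regime. The IG approximation omits the sawtooth and the CL model omits the smoothing, so neither is accurate in total variation.

Secondly, the sawtooth carries information about the load of the same order as the complete mempool record.

Thirdly, this information becomes usable at $M=(\log n)/(2I)$ observations. Below that point, with $M\to\infty$, the estimator of GSKR is asymptotically minimax. Above it, and up to $M=n^{1/5}$, the best possible gain is a factor of order $\sqrt n$, with the constant given in Theorem 3.4.

We have not determined the behaviour inside the critical window. For $M>n^{1/5}$ we have only Theorem 3.3. Drifting loads and overlapping samples also remain open.

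## Appendix A Averaging

We prove Lemma 2.1.

(a) Cut $J$ into cells of length $1/|D|$ and at most one shorter piece. On a full cell, the two integrals agree once the first argument of $F$ is frozen at a point of that cell. Freezing changes each integral by at most $|D|^{-1}$ times the integral of $\rho$ over the cell. The shorter piece contributes at most $2\kappa/|D|$ to the difference. Summing gives the bound.

(b) Put $E=D'-D$. First apply (a), at frequency $D$ and phase $\phi$, to
$$F(s,v)=g_\theta(s)\,h(s,v)\,h(s,v+\phi'-\phi+Es).$$
Here we may take $\kappa=C(1+|E|)$, so the error is $\tilde O(n^{-1/2})$. The result is $\int_JF_1(s,\phi'-\phi+Es)\,ds$, where
$$F_1(s,w)=g_\theta(s)\int_0^1h(s,v)\,h(s,v+w)\,dv .$$
Now apply (a) to $F_1$ at frequency $E$, with $\kappa=C$. Since $\int_0^1F_1(s,w)\,dw=g_\theta(s)$, the claim follows. ∎

## Appendix B Expansion of the Poisson probabilities

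We prove (4.4). Let $|z|$ be large and $v>0$, and put $q=z/\sqrt v$.

Suppose first that $|z|\le v^{3/5}$, so that $|q|^3/\sqrt v\le v^{-1/5}$. Stirling's formula gives
$$p(v,z)=v^{-1/2}\varphi(q)\exp\Big(\frac{q^3-3q}{6\sqrt v}+O\Big(\frac{1+q^4}{v}\Big)\Big)=\chi(v,z)+O\big(v^{-3/2}(1+q^6)\varphi(q)\big).$$
The error is $O(|z|^{-3})$, because $v^{-3/2}=|q|^3|z|^{-3}$.

Suppose next that $|z|>v^{3/5}$. Bernstein's inequality gives
$$p(v,z)\le\exp\Big(-\frac{z^2}{2(v+|z|)}\Big)\le\exp\big(-|z|^{1/3}/4\big).$$
In this case $q^2>|z|^{1/3}$, so $\chi(v,z)$ also decays faster than any power of $|z|$. ∎
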